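# How large can the first phase be? Sharp thresholds for semiparametric maximum likelihood under two-phase sampling

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Consistency; Hermite functions; maximum likelihood; missing covariates; normal mixture; outcome dependence; two-phase sampling.

*MSC 2020:* Primary 62G20, 62D10; secondary 62J05.

**Abstract:** Suppose that a response is recorded for $N$ units and the covariates for about $n$ of them. The usual "restricted" maximum likelihood estimator confines the covariate distribution to the observed values, whereas the "absolute" estimator does not. We show that in correctly specified normal linear regression with normal covariates, too large a first phase makes both estimators inconsistent. If $N=n^{\gamma+o(1)}$, the restricted estimator is consistent if and only if
$$\gamma\le 1+\frac{\operatorname{artanh}\sqrt{1-R^4}}{\sqrt{1-R^4}},$$
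where $R^2$ is the population coefficient of determination. We characterize its limit points beyond this threshold; their slopes tend to zero as $\gamma\to\infty$. The absolute estimator is consistent if $(\log N)/n\to0$, while its error variance tends to zero if $(\log N)/n\to\infty$. Grouping the first-phase responses into fixed strata makes both estimators consistent for every $N$.

## 1. INTRODUCTION

The first phase of a two-phase study is cheap, and it can be very much larger than the second. The following example raises the question of whether it can be too large.

*Example 1 (Normal linear regression).* Suppose that $Y\mid X=x\sim \mathrm N(\alpha+\beta'x,\sigma^2)$, with density $f_\theta(y\mid x)$, and that $X$ has an unknown distribution $G$ on $R^d$. We observe $Y_1,\ldots,Y_N$, but we observe $X_i$ only if a selection indicator $R_i$ equals 1. The semiparametric likelihood is
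$$\prod_{R_i=1}f_\theta(Y_i\mid X_i)\,G\{X_i\}\prod_{R_i=0}p_{\theta,G}(Y_i),\qquad p_{\theta,G}(y)=\int f_\theta(y\mid x)\,dG(x).\tag{1}$$
The *restricted* maximum likelihood estimator (MLE) maximizes (1) over $\theta$ and over all $G$ concentrated on the observed $X_i$. The *absolute* MLE allows every $G$. Weighted least squares on the complete units is consistent as soon as their number tends to infinity. Is the same true of the MLEs, which use more data?

The terminology is that of van der Vaart & Wellner (2001). They treated general regression models in which the first phase records one of finitely many strata. With fixed sampling probabilities, they proved that both estimators are consistent and that the two eventually coincide. Computation in that setting was studied by Lawless, Kalbfleisch & Wild (1999), and efficiency by Breslow, McNeney & Wellner (2003). For a response recorded exactly, large-sample theory was developed by Zhang & Rockette (2005) and Song, Zhou & Kosorok (2009), and extended to inexpensive first-phase covariates by Tao, Zeng & Lin (2017). In these results the two sample sizes are of the same order.

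Our aim is to find out how much larger the first phase may be in Example 1, when the covariates are in fact normal. Let $n$ be the expected number of complete units. The restricted MLE tolerates a power of $n$, which we determine exactly. The absolute MLE tolerates any $N=e^{o(n)}$, and fails when $N$ grows faster than exponentially. We know of no earlier result of either kind. The failures occur with a correct model and a bounded likelihood, even when the second phase is a simple random sample.

For known $\theta$, (1) is an upgraded mixture likelihood in the sense of van der Vaart & Wellner (1992), and our proofs draw on the theory of normal mixtures. They require the error with which a normal density can be approximated when the mixing distribution is confined to $[-a,a]$. Polyanskiy & Wu (2014) showed that its logarithm is of order $-a^2$. We need the constant, and derive it in Lemma A.2. We borrow the covering argument of Ghosal & van der Vaart (2001), and local moment matching from Zhang (2009) and Ma, Wu & Yang (2024). For fixed variance, Wang & Li (2026) recently removed a logarithmic factor from the Hellinger risk of the mixture MLE. Lemma A.4 is a bound of the same sharp order for the likelihood ratio, with the variance allowed to shrink.

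Section 2 describes the model, Section 3 states the results, and Sections 4 and 5 contain examples and open problems. The main proofs are in the Appendix.

## 2. THE MODEL AND THE TWO ESTIMATORS

The parameter $\theta=(\alpha,\beta,\sigma)$ ranges over all of $\Theta=R\times R^d\times(0,\infty)$, with $d$ fixed. The triples $(Y_i,X_i,R_i)$, $i\le N$, are i.i.d., and the true parameter is $(\theta_0,G_0)$. We make the following assumptions.

C1. $G_0$ is a nonsingular normal distribution and $\beta_0\ne0$.

C2. $\mathrm P(R_i=1\mid Y_i,X_i)=(n/N)\pi(Y_i)$, where $\pi$ is a fixed measurable function, bounded away from zero and infinity, with $\mathrm E\pi(Y)=1$.

C3. $n\to\infty$ and $N=N_n$ satisfies $n/N\to0$.

By affine equivariance we may take $G_0=\mathrm N(0,I)$ and $Y\sim\mathrm N(0,1)$. Then $\alpha_0=0$, and
$$r_0=|\beta_0|^2=1-\sigma_0^2$$
is the population $R^2$. We write $\varphi_\sigma$ for the $\mathrm N(0,\sigma^2)$ density, $\varphi=\varphi_1$, and $Pf=\int f\,dP$.

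Let $n_1=\sum R_i$, so that $n_1/n\to_P1$. Given the $R_i$, the complete pairs are i.i.d. with law $\Pi$, where $d\Pi=\pi(y)f_{\theta_0}(y\mid x)\,dy\,dG_0(x)$. Their covariates have law $H=s_{\theta_0}G_0$, where
$$s_\theta(x)=\int\pi(y)f_\theta(y\mid x)\,dy .$$
Let $\Pi_n$ and $\mathbb H_n$ be the corresponding empirical measures. Let $K(P,Q)=P\log(dP/dQ)$, with $K=\infty$ unless $P\ll Q$. Up to a term free of the parameters, the logarithm of (1) is
$$\ell(\theta,G)=n_1\{\Pi_n\log f_\theta-K(\mathbb H_n,G)\}+\Lambda(p_{\theta,G}),\qquad \Lambda(p)=\sum_{R_i=0}\log\frac p\varphi(Y_i).\tag{2}$$

If $n_1\ge d+2$, the complete units have a positive residual sum of squares, so $\ell$ is bounded above. To avoid questions of attainment, we let $(\hat\theta,\widehat G)$ and $(\hat\theta^a,\widehat G^a)$ be any estimators that come within 1 of the restricted and the absolute supremum of $\ell$, respectively. Exact maximizers are included whenever they exist.

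## 3. MAIN RESULTS: THRESHOLDS FOR CONSISTENCY

A large first phase forces $p_{\theta,G}$ to be close to $\varphi$. Hence $\alpha+\beta'X$ must be nearly $\mathrm N(0,1-\sigma^2)$ under $G$. If $H_\theta$ is the law of $\alpha+\beta'X$ under $H$, this suggests the criterion
$$M(\theta)=\Pi\log f_\theta-K\{H_\theta,\mathrm N(0,1-\sigma^2)\},\qquad 0<\sigma\le1 .$$
It is finite when $\beta\ne0$ and $\sigma<1$, and at the null model $\theta_\circ=(0,0,1)$. Elsewhere it equals $-\infty$.

LEMMA 1. *The sets $\{M\ge t\}$ are compact. Furthermore, $M(\theta)\le\Pi\log(f_\theta/s_\theta)$, with equality at $\theta_0$, and the right side is maximized over $\Theta$ only at $\theta_0$.*

*Proof.* The second moment matrix of $(1,X,Y)$ under $\Pi$ is positive definite, so for some $c>0$,
$$\Pi\log f_\theta\le-\log\sigma-c(1+\alpha^2+|\beta|^2)/\sigma^2 .\tag{3}$$
Also $K$ is nonnegative and jointly lower semicontinuous for weak convergence (Dupuis & Ellis 1997, Lemma 1.4.3). This gives compactness.

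For probability measures $P,Q$ and a function $s$ bounded away from zero and infinity,
$$K(P,Q)=K(P,sQ/Qs)+P\log s-\log Qs.\tag{4}$$
Now $s_\theta$ is a function of $\alpha+\beta'x$, with integral $\int\pi\varphi=1$ under $\mathrm N(0,1-\sigma^2)$. Thus (4) gives the inequality, and $H=s_{\theta_0}G_0$ gives equality at $\theta_0$.

Finally, $\pi f_\theta/s_\theta$ is a conditional density, and at $\theta_0$ it is that of $Y$ given $X$ under $\Pi$. A maximizer therefore has $f_\theta(\cdot\mid x)\propto f_{\theta_0}(\cdot\mid x)$ for almost every $x$, so it equals $\theta_0$. □

The restricted MLE faces a further constraint, because the observed covariates extend only to a distance of about $\sqrt{2\log n}$ from the origin. For $0<r<1$ define
$$\kappa(r)=\frac1{\sqrt{1-r^2}}\log\frac{1+\sqrt{1-r^2}}r=\frac{\operatorname{artanh}\sqrt{1-r^2}}{\sqrt{1-r^2}}.$$
This function decreases from $\infty$ to 1. For $\sigma<1$ put
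$$\lambda(\theta)=\frac{|\beta|^2}{1-\sigma^2}\,\kappa(1-\sigma^2).$$
We shall see that the best restricted approximation of $\varphi$ by $p_{\theta,G}$ has squared Hellinger error $n^{-\lambda(\theta)+o(1)}$. In (2) this error is multiplied by $N$ and competes with a term of order $n$. Accordingly, for $1\le\gamma\le\infty$, let
$$\Theta_\gamma=\{\theta_\circ\}\cup\{\theta:\sigma<1,\ \lambda(\theta)\ge\gamma-1\},$$
and let $\Theta_\gamma^*$ be the set of maximizers of $M$ over $\Theta_\gamma$. It is nonempty and compact by Lemma 1.

THEOREM 1 (The restricted MLE). *Suppose that C1–C3 hold and that $\log N/\log n\to\gamma\in[1,\infty]$. If $\gamma=\infty$, suppose also that $\log N=o(n)$. Then*
$$\operatorname{dist}(\hat\theta,\Theta^*_\gamma)\to_P0 .$$
*Moreover:*

(i) *If $\gamma\le1+\kappa(r_0)$, then $\hat\theta\to_P\theta_0$ and the distribution functions satisfy $\sup_x|\widehat G(x)-G_0(x)|\to_P0$.*

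(ii) *If $\gamma>1+\kappa(r_0)$, then $\mathrm P(|\hat\theta-\theta_0|>\varepsilon)\to1$ for some $\varepsilon>0$.*

(iii) *The sets $\Theta_\gamma^*$ converge to $\{\theta_\circ\}$ as $\gamma\to\infty$. If $\gamma=\infty$, then $\hat\beta\to_P0$ and $\hat\sigma^2\to_P\operatorname{var}Y$.*

The absolute MLE can put mass beyond the observed covariates and so escapes this constraint. It fails much later, by overfitting the first-phase responses.

THEOREM 2 (The absolute MLE). *Suppose that C1–C3 hold.*

(i) *If $(\log N)/n\to0$, then $\hat\theta^a\to_P\theta_0$ and $\sup_x|\widehat G^a(x)-G_0(x)|\to_P0$.*

(ii) *If $(\log N)/n\to\infty$, then $\hat\sigma^a\to_P0$.*

Both failures disappear if information is discarded. Let $\mathcal Y_1,\ldots,\mathcal Y_J$ be a fixed partition of $R$ into nondegenerate intervals, and put $Q_j(\theta,G)=\int_{\mathcal Y_j}p_{\theta,G}$. The *grouped likelihood* is (1) with $p_{\theta,G}(Y_i)$ replaced by $Q_j(\theta,G)$ when $Y_i\in\mathcal Y_j$. This is the likelihood of van der Vaart & Wellner (2001).

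PROPOSITION 1. *Suppose that C1–C3 hold and that $\pi$ is constant on each $\mathcal Y_j$. Then the restricted and absolute MLEs of $\theta$ for the grouped likelihood are consistent, however fast $N$ grows.*

## 4. EXAMPLES

*Example 2 (The critical exponent).* The threshold in Theorem 1 depends neither on the dimension $d$ nor on the design $\pi$. Some values are:

| $R^2$ | 0.10 | 0.25 | 0.50 | 0.90 |
|---|---|---|---|---|
| $1+\kappa(R^2)$ | 4.01 | 3.13 | 2.52 | 2.07 |

Stronger regressions break down sooner, and 2 is the largest exponent that is safe for every $R^2$.

*Example 3 (Oversampling the tails).* Divide the response into low, middle and high strata, and sample the outer two more heavily. Suppose that $R^2=1/2$ and $N=n^3$. The restricted MLE is consistent if only the stratum labels of the incomplete units are used. It is inconsistent if their exact responses are used. The absolute MLE is consistent in both cases.

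*Example 4 (A simple random second phase).* If $\pi\equiv1$, then for $\beta\neq0$ and $r=1-\sigma^2>0$, up to a constant,
$$-2M(\theta)=\log(1-r)+\frac{1+\alpha^2-2\beta'\beta_0+|\beta|^2}{1-r}+\frac{\alpha^2+|\beta|^2}r-\log\frac{|\beta|^2}r .$$
Every point of $\Theta^*_\gamma$ thus has $\alpha=0$ and $\beta$ a nonnegative multiple of $\beta_0$. The asymptotic bias lies in the length of $\beta$ and in $\sigma$.

## 5. DISCUSSION AND OPEN PROBLEMS

Restricting $G$ to the observed values is usually regarded as a computational convenience. Theorems 1 and 2 show that it reduces the admissible size of the first phase from subexponential to polynomial in $n$. The thresholds are asymptotic on a logarithmic scale, so the exponents in Example 2 should not be read as finite-sample rules.

We have studied consistency only. Efficiency of the restricted MLE may be lost at a smaller exponent. Theorem 2 leaves open the critical case in which $\log N$ is of exact order $n$.

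The formula for $\kappa$ is specific to normal covariates. The mechanism of Theorem 1 needs only that the first phase be sensitive to parts of $G_0$ that the second phase does not reach. It would be of interest to find the threshold for other covariate tails and other regression models.

## APPENDIX: PROOFS FOR SECTION 3

Write $L=\log N$, $B=2\sqrt L$ and $h^2(p)=\int(\sqrt p-\sqrt\varphi)^2$. Since $\mathrm P(|Y|>B)\le N^{-2}$, all $Y_i$ lie in $[-B,B]$ with probability tending to one. The norm of $L_2(\varphi)$ is $\|\cdot\|$, and the norms $\|\cdot\|_p$ refer to Lebesgue measure. Positive constants $c,C$ may change from line to line.

We first study approximation of $\varphi$. We then bound $\Lambda$ from above, and finally construct distributions $G$ with large likelihood.

Fix $r\in(0,1)$ and put
$$\rho=\sqrt r,\qquad\sigma=\sqrt{1-r},\qquad\omega=\sqrt{1-r^2},\qquad\mu=r/(1+\omega).$$
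Then $\log(1/\mu)=\omega\kappa(r)$. For a finite measure $F$, and for $\xi$ a finite signed measure or a bounded function (identified with $\xi(z)\,dz$), define
$$p_F(y)=\int\varphi_\sigma(y-\rho z)\,dF(z),\qquad g_F=\frac{p_F}\varphi-1,\qquad T\xi(y)=\int\varphi_\sigma(z-\rho y)\,d\xi(z).$$
The identity
$$\varphi_\sigma(y-\rho z)/\varphi(y)=\varphi_\sigma(z-\rho y)/\varphi(z)\tag{5}$$
shows that $g_F=T\xi$ when $dF=\varphi\,(dz+d\xi)$. The total mass of $F$ is $1+\int g_F\varphi$. Hence, if $\|g_F\|\le1/2$, normalizing $F$ at most doubles $\|g_F\|$.

Let $\psi_j$ be the orthonormal Hermite functions and put $e_j(z)=\omega^{-1/4}\psi_j(z/\sqrt\omega)$. The span $\mathcal E_m$ of $e_0,\ldots,e_m$ consists of the polynomials of degree at most $m$ multiplied by $e^{-z^2/(2\omega)}$. Let $D_m=\sum_{j\le m}e_j^2$. In the next two lemmas the constants are uniform for $r$ in compact subsets of $(0,1)$.

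LEMMA A.1. *For a positive $c_r$ depending continuously on $r$,*
$$\Gamma(z,z')\equiv\int\varphi_\sigma(z-\rho y)\varphi_\sigma(z'-\rho y)\varphi(y)\,dy=c_r\sum_j\mu^je_j(z)e_j(z'),$$
*and hence*
$$\|T\xi\|^2=c_r\sum_j\mu^j(\xi e_j)^2 .\tag{6}$$
*Furthermore, $\|e_j\|_1\le C\sqrt{j+1}$, and for $m\ge1$ and $0<t\le1$,*
$$D_m(z)\le Ct^{-1/2}\exp\{2tm-(z^2/\omega)\tanh t\},\tag{7}$$
$$D_m\le C\sqrt m,\qquad\|\zeta\|_\infty\le Cm^{1/4}\|\zeta\|_2\quad(\zeta\in\mathcal E_m).\tag{8}$$

*Proof.* Mehler's formula (see Szegő 1975) states that for $0<u<1$ and an absolute constant $c_0$,
$$\sum_ju^j\psi_j(x)\psi_j(x')=\frac{c_0}{\sqrt{1-u^2}}\exp\left\{\frac{4uxx'-(1+u^2)(x^2+x'^2)}{2(1-u^2)}\right\}.$$
The kernel $\Gamma$ is the standard bivariate normal density with correlation $r$. Since $2\mu/(1+\mu^2)=r$ and $(1-\mu^2)/(1+\mu^2)=\omega$, the choice $u=\mu$ gives its expansion.

The choice $u=e^{-2t}$, $x=x'$ gives (7), and $t=1/m$ gives (8). The $L_1$ bound follows from $\int z^2e_j^2=\omega(j+1/2)$ and the Cauchy–Schwarz inequality. These bounds justify termwise integration in (6). □

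LEMMA A.2. *The following hold as $a\to\infty$.*

(i) *Every probability measure $F$ on $[-a,a]$ satisfies $h^2(p_F)\ge\exp\{-\kappa(r)a^2/2-Ca\}$.*

(ii) *There is a probability measure $F_a$ on $[-a,a]$, with density $\{1+o(1)\}\varphi$ uniformly there, such that $\|g_{F_a}\|^2\le\exp\{-\kappa(r)a^2/2+Ca\}$.*

*Proof.* (i) Let $P_j$ be the orthonormal polynomials for $\varphi$, so that $xP_j=\sqrt{j+1}P_{j+1}+\sqrt jP_{j-1}$. Put $b=a/\sqrt\omega$, $l=\lceil(b+2)^2/4\rceil$, $k=\lceil2\sqrt l\rceil$, and
$$U=k^{-1/2}(P_l+\cdots+P_{l+k-1}).$$
Then
$$\int U^2\varphi=1,\qquad\int xU^2\varphi\ge2\sqrt l\,(1-1/k)\ge b+1,\qquad\int x^2U^2\varphi\le4(l+k).$$
With $x=z/\sqrt\omega$, define $v(z)=\omega^{-1/2}(x-b)U(x)^2\varphi(x)$. Then $v\le0$ on $[-a,a]$, $\int v\ge1$ and $\|v\|_1\le Ca$. Also $v\in\mathcal E_m$ for
$$m=2(l+k)-1=a^2/(2\omega)+O(a).$$
From $\|v\|_2^2\le\|v\|_1\|v\|_\infty$ and (8) we get $\|v\|_2\le Ca^{3/2}$.

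By Lemma A.1 there is $\chi\in\mathcal E_m$ with $\int\Gamma(\cdot,z')\chi(z')\,dz'=v$ and $\|\chi\|_2\le C\mu^{-m}\|v\|_2$. The function $w=T\chi$ satisfies
$$\|w\|^2=\int\chi v\le Ca^3\mu^{-m},\qquad\|w\|_\infty\le\|\chi\|_\infty\le Ca^2\mu^{-m}.$$
By (5), $\int wp_F=\int(v/\varphi)\,dF\le0$, whereas $\int w\varphi=\int v\ge1$. Since
$$\varphi-p=2\sqrt\varphi(\sqrt\varphi-\sqrt p)-(\sqrt\varphi-\sqrt p)^2,$$
we obtain $1\le2\|w\|h(p_F)+\|w\|_\infty h^2(p_F)$. Thus $h^2(p_F)\ge ca^{-3}\mu^m$, which proves (i).

(ii) Take $m=\lfloor(a^2-a)/(2\omega)\rfloor$ and $t=a^{-1/2}$ in (7). Since $\tanh t\ge t-t^3/3$,
$$D_m(z)\le Ca^{1/4}\exp\{-\tfrac23\sqrt a-(|z|-a)\},\qquad|z|\ge a .$$
So the Gram matrix of $e_0,\ldots,e_m$ on $[-a,a]$ is within $o(1)$ of the identity in operator norm. Moreover, the vector $(\int_{|z|>a}e_j)_{j\le m}$ has length $O(e^{-\sqrt a/4})$. Hence there is $\zeta\in\mathcal E_m$ with $\|\zeta\|_2=O(e^{-\sqrt a/4})$ such that
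$$\xi=\zeta1_{\{|z|\le a\}}-1_{\{|z|>a\}}$$
satisfies $\xi e_j=0$ for all $j\le m$. By (8), $\|\zeta\|_\infty\to0$. By (6) and the bound on $\|e_j\|_1$, we have $\|T\xi\|^2\le Cm\mu^m$. Let $F_a$ be the normalization of $(1+\xi)\varphi$. □

In the next two lemmas $\sigma$ varies over $(0,1]$. Let $\mathcal M_\sigma$ be the set of location mixtures of $\varphi_\sigma$. It is convex, contains $\varphi$, and increases as $\sigma$ decreases.

We use Bernstein's theorem (Trefethen 2013, Theorem 8.2). Suppose a function is analytic and bounded by $A$ inside the ellipse with foci $\pm B$ and semi-axes $B\cosh t$ and $B\sinh t$. Then on $[-B,B]$ it is within $2Ae^{-kt}/(e^t-1)$ of a polynomial of degree at most $k$.

For $p\in\mathcal M_\sigma$ we have $|(p/\varphi)(x+iy)|\le\sigma^{-1}\exp\{x^2/2+y^2/(2\sigma^2)\}$. Taking $t=\sigma\ge1/(2N)$, we may use $A=N^C$, and so
$$p/\varphi\text{ is within }N^{-3}\text{ on }[-B,B]\text{ of a polynomial of degree at most }k_\sigma=\lceil CL/\sigma\rceil.\tag{9}$$

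LEMMA A.3. *With probability tending to one, for all $\sigma\le1$ and all $p\in\mathcal M_\sigma$,*
$$\Lambda(p)\le-\tfrac12Nh^2(p)+C(n+L^2/\sigma).$$

*Proof.* On $[-B,B]$ we have $p/\varphi\le N^2/\sigma$. If $\sigma<1/N$, this gives $\Lambda(p)\le3L/\sigma$, and $Nh^2(p)\le2/\sigma$. By monotonicity it remains to consider $\sigma=2^{-l}\ge1/(2N)$.

By (9) and a volume argument, there are at most $\exp(CL^2/\sigma)$ densities $p_j\in\mathcal M_\sigma$ such that each $p/\varphi$ is within $N^{-2}$ of some $p_j/\varphi$ on $[-B,B]$. For this $j$ we have $h^2(p)\le h^2(p_j)+4/N$, and
$$\sqrt{p/\varphi}\le u_j\equiv\sqrt{p_j/\varphi}+1/N\quad\text{on }[-B,B].$$
Now
$$\begin{aligned}\mathrm E\prod_{R_i=0}u_j(Y_i)&=\Big\{1+\int(1-n\pi/N)(u_j-1)\varphi\Big\}^N\\&\le\exp\{1-\tfrac12Nh^2(p_j)+Cn\,h(p_j)\}\\&\le\exp\{1-\tfrac14Nh^2(p_j)+C^2n^2/N\}.\end{aligned}$$
Apply Markov's inequality with threshold $\exp(C'L^2/\sigma)$ times this bound, for a large $C'$, and sum over $j$ and $l$. □

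The exponential threshold in Theorem 2 requires $L$ in place of $L^2$.

LEMMA A.4. *Uniformly over $1/L\le\sigma\le1$ and over $p\in\mathcal M_\sigma$ with $p\ge\varphi/2$,*
$$\sum_{i=1}^N\log(p/\varphi)(Y_i)\le\sigma^{-2}O_P(L).$$

*Proof.* It suffices to consider dyadic $\sigma\ge1/(2L)$. Fix $A_0\ge1$ and put $A=A_0\sigma^{-1/4}$ and $k=k_\sigma$. Define $b>0$ by $N\varphi(b)=Ak^3/\sqrt L$. Then $b\sim\sqrt{2L}$, uniformly in $\sigma$. Put $g=p/\varphi-1$ and, for an interval $I$,
$$\Lambda_I(g)=\sum_{Y_i\in I}\log\{1+g(Y_i)\}-N\int_Ig\varphi .$$
As $\int g\varphi=0$ and $g\ge-1$, the sum in the lemma is at most $\Lambda_{[-B,B]}(g)+1$ when all $|Y_i|\le B$.

*The tails.* Let $\eta=\log(1+g)$. We have $|\varphi_\sigma'|\le4\sigma^{-1}\sqrt L\,\varphi_\sigma+N^{-3}$, and $p\ge cN^{-2}$ on $[-B,B]$. Hence $|\eta'|\le C\sqrt L/\sigma$ there.

Split $(b,B]$ into $l=\lceil\sigma^{-7/4}\rceil$ intervals $I$ with equal expected counts
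$$\nu\le N\varphi(b)/(bl)\le CA_0L^2\sigma^{-3/2}.$$
Let $N_I$ be the observed count, $S_I(t)=\mathrm P(Y>t\mid Y\in I)$ and $\bar\eta=\mathrm E\{\eta(Y)\mid Y\in I\}$. By Jensen's inequality, followed by maximization of the last two terms over $\bar\eta$,
$$\begin{aligned}\Lambda_I(g)&\le\sum_{Y_i\in I}\{\eta(Y_i)-\bar\eta\}+N_I\bar\eta-\nu(e^{\bar\eta}-1)\\&\le\frac{C\sqrt L}\sigma\int_I\Big|\sum_{Y_i\in I}\{1(Y_i>t)-S_I(t)\}\Big|\,dt+\frac{(N_I-\nu)^2}\nu .\end{aligned}$$
The sum inside the integral has mean zero and variance at most $\nu S_I(t)$. The hazard rate of $Y$ given $b<Y\le B$ is at least $b$. So the first $l-1$ intervals have total length at most $(\log l)/b$, and the last has $\int_IS_I^{1/2}\le2/b$.

It follows that $\sup_g\Lambda_{(b,B]}(g)$ is bounded by a nonnegative variable with mean at most
$$l+C\sigma^{-1}\sqrt\nu\,(2+\log l)\le C\sqrt{A_0}\,L\sigma^{-7/4}\log(e/\sigma).$$
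After multiplication by $\sigma^2$, these means sum to $O(L)$ over dyadic $\sigma$. The left tail is symmetric.

*The centre.* Let $I=[-b,b]$. By (9) we may replace $g$ by a polynomial of degree at most $k$, at a cost $o(1)$. By Bernstein's theorem, $\sqrt\varphi$ is within a factor 2 on $I$ of a polynomial of degree $O(L)$. Expansion in Legendre polynomials shows that any polynomial $U$ of degree $j$ satisfies $\sup_IU^2\le(j+1)^2(2b)^{-1}\int_IU^2$. Therefore, with $t^2=N\int_Ig^2\varphi$,
$$\sup_Ig^2\le\frac{Ck^2}{b\varphi(b)}\int_Ig^2\varphi\le\frac{C_1t^2}{Ak}.\tag{10}$$

Let $v$ be the vector formed by an $L_2(\varphi1_I)$-orthonormal basis of the polynomials of degree at most $k$, set to zero off $I$. By (10), $|v|^2\le C_1N/(Ak)$. So the mean squared Frobenius distance of $\widehat\Sigma=N^{-1}\sum v(Y_i)v(Y_i)'$ from the identity is at most $N^{-1}\mathrm E|v|^4\le2C_1/A$. Also $W=N^{-1/2}\sum\{v(Y_i)-\mathrm Ev\}$ has $\mathrm E|W|^2\le k+1$.

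Put $t_0^2=Ak/(4C_1)$. Outside an event of probability $C/A$, the eigenvalues of $\widehat\Sigma$ exceed $1/2$ and $|W|<t_0/8$. For $t\le t_0$ we have $|g|\le1/2$ on $I$, so $\log(1+g)\le g-g^2/4$ and
$$\Lambda_I(g)\le|W|t-t^2/8 .$$
This is negative at $t=t_0$. Since $\Lambda_I$ is concave and vanishes at zero, it is also negative for $t>t_0$. Thus
$$\sup_g\Lambda_I(g)\le2|W|^2\le CA_0L\sigma^{-5/4}.$$
The exceptional probabilities sum to at most $C/A_0$ over dyadic $\sigma$, and $A_0$ is arbitrary. □

Let $\bar p=(p+\varphi)/2$. Since $p/\varphi\le(\bar p/\varphi)^2$, Lemma A.4 gives
$$\Lambda(p)\le\sigma^{-2}O_P(L)-2\sum_{R_i=1}\log(\bar p/\varphi)(Y_i),\qquad p\in\mathcal M_\sigma,\quad 1/L\le\sigma\le1.\tag{11}$$
The last term is at most $2n_1\log2$. Using Lemma A.3 for $\sigma<1/L$, we obtain, uniformly in $(\theta,G)$,
$$\Lambda(p_{\theta,G})\le(\sigma\wedge1)^{-2}O_P(L)+O_P(n).\tag{12}$$

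We turn to lower bounds. For Lemmas A.5–A.8, fix $\theta$ with $\beta\ne0$ and $\sigma<1$, and put $r=1-\sigma^2$ and $\tau^2=|\beta|^2/r$. For the complete units let $Z_i=(\alpha+\beta'X_i)/\rho$, with density $q$ and empirical measure $\mathbb Q_n$.

The function $s_{\theta_0}$ is Lipschitz and bounded away from zero and infinity. Hence $q$ is the $\mathrm N(\alpha/\rho,\tau^2)$ density multiplied by a function with the same properties. Note that $M(\theta)=\Pi\log f_\theta-K(q,\varphi)$.

Every probability measure $F$ on $R$ is the image under $x\mapsto(\alpha+\beta'x)/\rho$ of some $G$ with $G\{X_i\}=F\{Z_i\}$. For this $G$,
$$\ell(\theta,G)=n_1\{\Pi_n\log f_\theta-K(\mathbb Q_n,F)\}+\Lambda(p_F).\tag{13}$$
If $F$ is concentrated on the $Z_i$, then $G$ is concentrated on the $X_i$.

LEMMA A.5. *Let $F$ be a probability measure that depends only on the $R_i$ and the complete pairs, with $\|g_F\|=o_P(1)$. Then*
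$$\Lambda(p_F)\ge-o_P(n)-O_P(LN\|g_F\|^2).$$

*Proof.* With probability tending to one, $\int y^2p_F\le2$, so that $F(|\rho z|\le2)\ge1/2$. Then $1+g_F\ge N^{-C}$ on $[-B,B]$, and hence $\log(1+g_F)\ge g_F-CLg_F^2$ there.

Given the $R_i$ and the complete pairs, the remaining $Y_i$ are i.i.d. with density $\{1+O(n/N)\}\varphi$. So $\sum_{R_i=0}g_F(Y_i)$ has conditional mean $O(n\|g_F\|)$. Its conditional variance and the conditional mean of $\sum_{R_i=0}g_F^2(Y_i)$ are both $O(N\|g_F\|^2)$. The lemma follows from the inequalities of Chebyshev and Markov. □

LEMMA A.6. *Let $\delta>0$. With probability tending to one there is a probability measure $F$, determined by and concentrated on the $Z_i$, such that*
$$\|g_F\|^2\le n^{-\lambda(\theta)+\delta},\qquad K(\mathbb Q_n,F)=K(q,\varphi)+o_P(1).$$

*Proof.* Choose $\varepsilon\in(0,1)$ with $\varepsilon\lambda(\theta)<\delta$, and put $a^2=2(1-\varepsilon)\tau^2\log n$. By Lemma A.2(ii),
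$$\|g_{F_a}\|^2\le n^{-(1-\varepsilon)\lambda(\theta)+o(1)}.$$
We transfer $F_a$ to the $Z_i$.

Split $[-a,a]$ into equal cells $I$ with length of order $n^{-\varepsilon/2}$. On each cell, $q$ and the density of $F_a$ are constant up to a factor $1+o(1)$, and the expected number of $Z_i$ is at least $n^{\varepsilon/2-o(1)}$.

Fix an integer $k$. By Bernstein's inequality and a union bound, two statements hold uniformly over the cells:

- The count $n_I$ equals $\{1+o_P(1)\}\,n_1\int_Iq$.
- After $I$ is rescaled to $[0,1]$, the first $2k$ empirical moments of its points converge in probability to those of the uniform law.

The rescaled moments of $F_a(\cdot\mid I)$ have the same limits, and the uniform moment matrix is invertible. So there are polynomials $U_I$ of degree at most $k$, with $\max_I\sup_I|U_I-1|=o_P(1)$, such that the masses
$$F_a(I)\frac{U_I(Z_i)}{n_I}=\{1+o_P(1)\}\frac{\varphi(Z_i)}{n_1q(Z_i)},\qquad Z_i\in I,\tag{14}$$
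reproduce the moments of $F_a$ on $I$ of orders $0,\ldots,k$.

The $j$th derivative in $z$ of the right side of (5) is bounded by $C_je^{z^2}$, uniformly in $y$. By Taylor's theorem, replacing $F_a$ by the masses (14) changes $g_{F_a}$ by at most $C_kn^{2\tau^2-\varepsilon(k+1)/2}$. This is $o(n^{-\lambda(\theta)})$ for large $k$.

Give each $Z_i$ outside $[-a,a]$ the mass $n^{-D}$. With probability tending to one, $\max Z_i^2\le3\tau^2\log n$. So for a large constant $D$ this causes a further change of only $o(n^{-\lambda(\theta)})$. Normalize to obtain $F$.

There are $O_P(n^{\varepsilon+o(1)})$ outside points, each contributing $O(n_1^{-1}\log n)$ to $K(\mathbb Q_n,F)$. By (14) and the law of large numbers, the other points contribute $K(q,\varphi)+o_P(1)$. □

LEMMA A.7. *Let $\delta>0$. For large $n$ there is a probability measure $F$ on $R$, determined by the $Z_i$, such that $\|g_F\|\le1/N$ and*
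$$K(\mathbb Q_n,F)\le K(q,\varphi)+\delta+o_P(1)+O_P(\sqrt{L/n}).$$

*Proof.* Put $w=\min(1/q,A)$, with $A$ so large that $-\int q\log(\varphi w)\le K(q,\varphi)+\delta$. Let $m=\lceil C'L\rceil$ and define
$$d\Delta=w\,(d\mathbb Q_n-q\,dz),\qquad\zeta=\sum_{j\le m}(\Delta e_j)e_j,\qquad d\xi=\frac{d\Delta-\zeta\,dz}{1+\|\zeta\|_\infty}.$$
By (8),
$$\mathrm E(\|\zeta\|_2^2\mid n_1)\le n_1^{-1}\int w^2D_mq\le C\sqrt m/n_1,$$
and hence $\|\zeta\|_\infty=O_P(\sqrt{m/n})$.

Since $wq\le1$, the measure $\varphi\,(dz+d\xi)$ is nonnegative. Its atom at $Z_i$ is $(\varphi w)(Z_i)/\{n_1(1+\|\zeta\|_\infty)\}$. Furthermore, $\xi e_j=0$ for $j\le m$ and $|\xi e_j|\le Cj^{1/4}$ for $j>m$. By (6), $\|T\xi\|\le1/(2N)$ if $C'$ is large. Normalize this measure and apply the law of large numbers to $\mathbb Q_n\log(\varphi w)$. □

LEMMA A.8. *There is a data-dependent probability measure $F$ such that*
$$\Lambda(p_F)\ge\frac{L}{4\log(1/\mu)}-o_P(L+n).$$

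*Proof.* Let $m=\lfloor L/\{2\log(1/\mu)\}\rfloor$. The space $\{T\zeta:\zeta\in\mathcal E_m,\ \int\zeta\varphi=0\}$ has dimension $m$, and its elements have mean zero under $\varphi$. By (6) and (8),
$$\|T\zeta\|_\infty\le\|\zeta\|_\infty\le Cm^{1/4}\mu^{-m/2}\|T\zeta\|\le C(LN)^{1/4}\|T\zeta\|.\tag{15}$$

Let $v$ be the vector formed by an orthonormal basis of this space. Then $|v|^2\le C\sqrt{LN}$, so $N^{-1}\mathrm E|v|^4\to0$. Thus $N^{-1}\sum v(Y_i)v(Y_i)'$ is within $o_P(1)$ of the identity in operator norm. For $W=N^{-1/2}\sum v(Y_i)$, the variable $|W|^2$ has mean $m$ and variance at most $2m+o(1)$.

Take $g=T\zeta=N^{-1/2}W'v$. By (15), $\|g\|_\infty\le\|\zeta\|_\infty=o_P(1)$. So with probability tending to one, $dF=(1+\zeta)\varphi\,dz$ is a probability measure with $g_F=g$. A Taylor expansion gives
$$\sum_{i=1}^N\log\{1+g(Y_i)\}=\{\tfrac12+o_P(1)\}|W|^2=\{\tfrac12+o_P(1)\}m.$$
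Omitting the complete units changes this sum by $o_P(n)$. □

*Proof of Theorem 1 and Theorem 2(i).* Let $(\hat\theta,\widehat G)$ denote either estimator, and put $\hat p=p_{\hat\theta,\widehat G}$. In both cases $L=o(n)$. Let $M^*=\max_{\Theta_\gamma}M$ for the restricted MLE, and $M^*=M(\theta_0)$ for the absolute MLE.

STEP 1. We show that
$$\ell(\hat\theta,\widehat G)/n_1\ge M^*-o_P(1).\tag{16}$$
For the absolute MLE this follows from (13) and Lemmas A.5 and A.7 at $\theta_0$, since $\delta$ is arbitrary.

For the restricted MLE, first note that $\ell(\theta_\circ,\mathbb H_n)/n_1\to_PM(\theta_\circ)$. Next, if $\lambda(\theta)>\gamma-1$, the measure of Lemma A.6 has $LN\|g_F\|^2=o(n)$ for small $\delta$. By (13) and Lemma A.5, the left side of (16) is then at least $M(\theta)-o_P(1)$.

Any $\theta\in\Theta_\gamma^*$ other than $\theta_\circ$ has $\beta\ne0$ and $\sigma<1$. Replacing $\beta$ by $t\beta$ with $t>1$ makes $\lambda$ strictly greater than $\gamma-1$, and $M$ is continuous in $t$. Letting $t\downarrow1$ proves (16).

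STEP 2. Inequality (3), with a smaller $c$, holds for $\Pi_n$ with probability tending to one. Together with (2), (12) and (16), it gives
$$\log\hat\sigma+c(1+\hat\alpha^2+|\hat\beta|^2)/\hat\sigma^2\le o_P(1)(\hat\sigma\wedge1)^{-2}+O_P(1).$$
Hence $\hat\theta$ is tight in $\Theta$. It follows from (16) that $\Lambda(\hat p)\ge-O_P(n)$, so by Lemma A.3,
$$h^2(\hat p)=O_P\{(n+L^2)/N\}=o_P(1).\tag{17}$$

The Lipschitz constant of $\hat p$ is $O_P(1)$, so $\|\hat p-\varphi\|_\infty\to_P0$. For $p=\hat p$, the function $-\log(\bar p/\varphi)$ in (11) is bounded above by $\log2$ and tends to zero uniformly on compact sets. Thus $\Lambda(\hat p)\le o_P(n)$, and
$$\Pi_n\log f_{\hat\theta}-K(\mathbb H_n,\widehat G)\ge M^*-o_P(1).\tag{18}$$

STEP 3. The tail of $H$ gives $\max_{R_i=1}|X_i|^2\le\{2+o_P(1)\}\log n$. From any subsequence, extract a further one along which the following hold almost surely:

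- the $o_P(1)$ terms in this bound and in (18) tend to zero;
- $\Pi_n\to\Pi$ weakly and in second moments;
- $h(\hat p)\to0$, and eventually $h^2(\hat p)\le(n+L^2)(\log n)/N$.

By tightness, it suffices to locate the limit points $\theta\in\Theta$ of $\hat\theta$ along such a subsequence.

The density $\hat p$ is the convolution of $\varphi_{\hat\sigma}$ with the image of $\widehat G$ under $x\mapsto\hat\alpha+\hat\beta'x$. By characteristic functions, $\sigma\le1$ and this image converges weakly to $\mathrm N(0,1-\sigma^2)$. The image of $\mathbb H_n$ converges to $H_\theta$. Since $K$ does not increase under taking images and is lower semicontinuous, (18) yields $M(\theta)\ge M^*$. For the absolute MLE, Lemma 1 now gives $\theta=\theta_0$.

For the restricted MLE we must still show that $\theta\in\Theta_\gamma$. Suppose that $\theta\ne\theta_\circ$. Since $M(\theta)>-\infty$, we have $\beta\ne0$ and $r=1-\sigma^2>0$. Then $\hat p$ has the form $p_F$, with parameter $1-\hat\sigma^2\to r$ and with $F$ concentrated on $[-a,a]$, where
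$$a^2=\{2|\beta|^2/r+o(1)\}\log n .$$
By Lemma A.2(i),
$$n^{-\lambda(\theta)-o(1)}\le h^2(\hat p)\le(n+L^2)(\log n)/N .$$
This is impossible if $\gamma=\infty$, and gives $\lambda(\theta)\ge\gamma-1$ otherwise. Hence $\theta\in\Theta_\gamma^*$.

STEP 4. Since $\lambda(\theta_0)=\kappa(r_0)$, we have $\theta_0\in\Theta_\gamma$ exactly when $\gamma\le1+\kappa(r_0)$. In that case $\Theta^*_\gamma=\{\theta_0\}$ by Lemma 1. Otherwise $\Theta_\gamma^*$ is a compact set that does not contain $\theta_0$. This proves the statements about $\hat\theta$ in (i) and (ii).

All the sets $\Theta_\gamma^*$ lie in the compact set $\{M\ge M(\theta_\circ)\}$. A limit point as $\gamma\to\infty$ cannot have $\sigma<1$, because $\lambda$ is finite and continuous there. So it equals $\theta_\circ$, which proves (iii).

Finally, suppose that $\hat\theta\to_P\theta_0$ and $M^*=M(\theta_0)$. By (18), $K(\mathbb H_n,\widehat G)\le H\log s_{\theta_0}+o_P(1)$. Moreover,
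$$\widehat Gs_{\hat\theta}=\int\pi\hat p\to_P1,\qquad\mathbb H_n|s_{\hat\theta}-s_{\theta_0}|\to_P0 .$$
By (4) and Pinsker's inequality, $\widehat G-s_{\theta_0}^{-1}\mathbb H_n\to_P0$ in total variation. The Glivenko–Cantelli theorem for $s_{\theta_0}^{-1}\mathbb H_n$ completes the proof. □

*Proof of Theorem 2(ii).* Now $n=o(L)$. Fix $\theta=(0,\beta_0,\sigma)$ with $\sigma<1$, and let $F$ be the average of the measures in Lemmas A.7 and A.8. By Lemma A.7,
$$n_1K(\mathbb Q_n,F)=O_P(n+\sqrt{nL})=o_P(L).$$
By (13), the concavity of $\Lambda$, and Lemmas A.5 and A.8,
$$\ell(\hat\theta^a,\widehat G^a)/L\ge\{8\log(1/\mu)\}^{-1}-o_P(1).$$
Since $\mu\to1$ as $\sigma\to0$, the left side tends to infinity in probability. On the other hand, for each $\varepsilon>0$, (2) and (12) show that $\sup_{\sigma\ge\varepsilon}\ell(\theta,G)\le O_P(L)$. Hence $\mathrm P(\hat\sigma^a\ge\varepsilon)\to0$. □

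*Proof of Proposition 1.* Let $\widehat Q_j$ be the relative frequency of $\mathcal Y_j$ among the incomplete units, so that $\widehat Q_j\to_PQ_j(\theta_0,G_0)$. The functions $Q_j^*(x)=\int_{\mathcal Y_j}f_{\theta_0}(y\mid x)\,dy$ sum to one. They are linearly independent in $L_2(G_0)$, by completeness of the normal location family.

For $t\in R^J$ put
$$G_t=s_{\theta_0}^{-1}\Big(1+\sum_lt_lQ_l^*\Big)\mathbb H_n .$$
The equations $G_tQ_j^*=\widehat Q_j$, $j\le J$, are linear in $t$, and their matrix converges to the Gram matrix of the $Q_j^*$. They therefore have a solution $t=o_P(1)$, for which $G_t$ is a probability measure with probability tending to one.

Comparing either grouped MLE $(\hat\theta,\widehat G)$ with $(\theta_0,G_t)$ gives
$$\Pi_n\log f_{\hat\theta}-K(\mathbb H_n,\widehat G)-\frac{N-n_1}{n_1}K\{\widehat Q,Q(\hat\theta,\widehat G)\}\ge\Pi\log\frac{f_{\theta_0}}{s_{\theta_0}}-o_P(1).$$
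By (3) for $\Pi_n$, the sequence $\hat\theta$ is tight and $Q(\hat\theta,\widehat G)\to_PQ(\theta_0,G_0)$. Since $\pi$ is constant on the strata, $\widehat Gs_{\hat\theta}\to_P1$. Then (4) yields
$$\Pi_n\log(f_{\hat\theta}/s_{\hat\theta})\ge\Pi\log(f_{\theta_0}/s_{\theta_0})-o_P(1).$$
The uniform law of large numbers on compact subsets of $\Theta$ and Lemma 1 give $\hat\theta\to_P\theta_0$. □
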